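\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\M}{\mathcal M}

\title{Short Proofs for Canonical Set-Valued Oracles\\ via Absorbing Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people act on a forecast, several different forecasts may each come true if announced.
\citet{heitzig2026} spares an oracle the decision between them by letting it announce a set, the
least fixed point of an operator built from the world's reactions. His main result is that this
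set exists, is self-consistent and nonempty, is a single point when the announcement has no
effect, and, for closed answers and continuous reactions, is the limit of an iteration through
finite sets.

We give a simpler, self-contained proof. The answer is the smallest set that no reaction can lead
out of, so identifying it never requires solving the fixed-point equation. For the iteration, one
finite cover by balls replaces the convergence analysis.

The interval formula and the convex case follow in a few lines each, and our proof of the latter
avoids a faulty step in the original. We also reduce the theorem on approximation by polytopes to
a single rounding inequality, which improves its bound from $3d/k$ to $d/(2k)+1/k^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A forecast that a bank will fail can start the run that brings it down, and a reassuring forecast
can prevent that run. If both forecasts would turn out correct, accuracy does not tell the
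forecaster which to make. \citet{heitzig2026} proposes that an AI oracle in this position should
announce a {\em set} of probabilities: the smallest set that consists exactly of the reactions to
its own subsets. This note is about how little is needed to prove that the proposal works.

\paragraph{Checking one inclusion}
Call a set {\em absorbing} if it contains the reaction to each of its subsets. The canonical answer
is the smallest absorbing set of the permitted shape. Heitzig records this standard description,
but then identifies the answer by tracking the stages of an iteration and verifying the fixed-point
equation at their limit. We work with the description directly. We list points that every
absorbing set must contain, take their hull, and check that no reaction leads out of it.

\paragraph{Contribution}
The main result of \citet{heitzig2026} is spread over his Theorems 3, 4 and 11 and the short
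statements between them. We collect it as Theorem \ref{thm:main} and prove it with no added
hypothesis (Sections \ref{sec:lattice} and \ref{sec:reach}). Its order-theoretic part was already
short, and there we only write out Tarski's argument, once for all answer lattices. The saving is
in the analytic part, where we dispense with the convergence of the stages and with the
approximating sequence constructed from it. We then prove the paper's three other theorems and its
extension to general statistics (Sections \ref{sec:variants} and \ref{sec:finite}). The largest
saving is in the uniform approximation theorem, which has the longest proof in the original. All
proofs are in the technical appendix, and none relies on a result of \citet{heitzig2026} or on a
quoted fixed-point theorem.

\paragraph{Related work}
The model and the statements reproved here are due to \citet{heitzig2026}, whose proofs are the only
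earlier ones we know. We keep two of his ideas: approximating a sub-answer by finite subsets of the
stages, and rounding a separating direction to an integer vector.

Our other tools are classical. Lemma \ref{lem:least} is the argument of \citet{tarski1955}, and
absorbing sets are the rule-closed sets of the theory of inductive definitions \citep{aczel1977}.
Treating families closed under intersection uniformly, and comparing least fixed points across
them, comes from abstract interpretation \citep{cousot1979}. Behind Lemma \ref{lem:cover} is the
density of finite sets in spaces of subsets \citep{michael1951}. Polytopes with prescribed normals
are the template polyhedra of \citet{sankaranarayanan2005}, and coordinatewise rounding estimates on
the cube are routine in the approximation of halfspaces \citep[e.g.,][]{de2014}.

\section{The Smallest Absorbing Answer}\label{sec:lattice}

Let $K$ be a nonempty set of values and $f\colon 2^K\to K$ any map, the {\em reaction}. In the
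basic case $K=[0,1]$ and $f(C)=P(B\mid A,C)$ is the probability of an event $B$, given $A$ and
given that $C$ was announced. Put
\[
  a:=f(\emptyset),\qquad F(C):=\{f(S):S\subseteq C\}.
\]
We call $a$ the {\em baseline} and the subsets of $C$ its {\em sub-answers}.

\begin{definition}
A set $C\subseteq K$ is {\em absorbing} if $F(C)\subseteq C$, and {\em strongly self-consistent} if
$F(C)=C$.
\end{definition}

An {\em answer lattice} is a family $E$ of subsets of $K$ that contains $K$ and is closed under
arbitrary intersections. Write $E(S)$ for the smallest member containing $S$, and put
$F_E(C):=E(F(C))$. Both $F$ and $F_E$ are isotone, since a larger set has more sub-answers. For
$E=2^K$ we have $F_E=F$ and drop the subscript. The subscripts $\mathrm{cl}$, $\mathrm{int}$ and
$\mathrm{cvx}$ stand for closed sets, closed intervals and closed convex sets, always including
$\emptyset$.

If $K$ is a compact metric space, we call $f$ {\em continuous} when it is continuous on nonempty
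sets for the Hausdorff distance $d_H$. Nothing is required at $\emptyset$.

\begin{theorem}[The canonical answer; \citealp{heitzig2026}]\label{thm:main}
Let $f$ be any reaction and $E$ any answer lattice.
\begin{enumerate}
\item[\textup{(a)}] {\em Existence.} The fixed points of $F_E$ form a nonempty complete lattice.
The least one, $C^\bot_E$, is the smallest absorbing member of $E$.
\item[\textup{(b)}] {\em Self-consistency.} The fixed points of $F$ are the strongly self-consistent
sets. Every fixed point $C$ of $F_E$ is absorbing, so it contains $f(C)$ and $a$ and is nonempty.
\item[\textup{(c)}] {\em Collapse.} If $f$ has the constant value $p$, the only fixed point of $F_E$
is $E(\{p\})$. In particular $C^\bot=\{p\}$.
\item[\textup{(d)}] {\em Reachability.} The stages $C_0=\emptyset$, $C_{i+1}=F(C_i)$ are increasing
and finite, with $|C_{i+1}|\le2^{|C_i|}$. If $K$ is a compact metric space and $f$ is continuous,
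then
\[
  C^\bot_{\mathrm{cl}}=\cl{\textstyle\bigcup_{i<\omega}C_i}.
\]
\end{enumerate}
\end{theorem}

By (a), $C^\bot\subseteq C^\bot_E$ for every $E$, and the answer is all of $K$ only when there is no
other fixed point. Part (a) comes from the following lemma, which lets us prescribe a seed $S$ that
the answer has to contain.

\begin{lemma}[Tarski's argument]\label{lem:least}
If $S\subseteq F_E(S)$, then the intersection of all absorbing members of $E$ containing $S$ is the
least fixed point of $F_E$ containing $S$.
\end{lemma}

\section{Reaching the Answer}\label{sec:reach}

Every absorbing set contains all the stages $C_i$. So the content of part (d) is that the closure
of their union is absorbing. This follows from a fact about arbitrary chains.

\begin{lemma}[Covering]\label{lem:cover}
Let $K$ be a compact metric space and $f$ continuous. For any subsets
$A_0\subseteq A_1\subseteq\cdots$ of $K$,
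\[
  F\bigl(\cl{\textstyle\bigcup_iA_i}\bigr)\subseteq\cl{\textstyle\bigcup_iF(A_i)}.
\]
\end{lemma}

The reason fits in two sentences. Cover a sub-answer by finitely many small balls that meet it and
have their centres in $\bigcup_iA_i$. The set of centres provokes almost the same reaction, and
being finite it lies in a single $A_i$.

\paragraph{What drops out}
The original proof first shows that the stages converge in Hausdorff distance. It thickens a given
sub-answer by the error at stage $i$, intersects the result with $C_i$, and shows that these sets
converge too. It then checks both halves of the fixed-point equation. We need neither convergence
statement, and only one half of the equation. Since the lemma assumes nothing about the shape of
the $A_i$, it will also serve unchanged for convex answers.

\section{Variants of the Answer}\label{sec:variants}

\paragraph{Including every equilibrium}
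Let $g(p):=f(\{p\})$ and $\SC:=\{p:g(p)=p\}$. Each point of the seed $S=\{a\}\cup\SC$ is the
reaction to $\emptyset$ or to its own singleton, so $S\subseteq F(S)\subseteq F_E(S)$. Lemma
\ref{lem:least} therefore gives a least fixed point $C^\star_E\supseteq C^\bot_E$ containing $S$,
or equivalently containing $E(S)$. This is the even-handed answer of Heitzig's Proposition 12.

\paragraph{Interval answers}
For $K=[0,1]$, the no-overshoot condition is
\begin{equation}\label{eq:c1}
  \inf_{p\in S}g(p)\le f(S)\le\sup_{p\in S}g(p)\qquad\text{for all }S\neq\emptyset.\tag{C1}
\end{equation}

\begin{theorem}[Interval formula; Heitzig's Theorem 13]\label{thm:interval}
If $g$ is continuous and nondecreasing and \eqref{eq:c1} holds, then the orbit $g^n(a)$ converges to
a fixed point $p^\star$ of $g$, and $C^\bot_{\mathrm{int}}=[\min(a,p^\star),\max(a,p^\star)]$.
\end{theorem}

The proof only looks at where $g$ sends the two endpoints. It needs no formula for
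$F_{\mathrm{int}}$ or its iterates. (Heitzig calls $p^\star$ stable. This should be read as saying
that it attracts the orbit of $a$, since $a$ could itself be a repelling fixed point.)

\paragraph{Convex answers and general statistics}
For a bounded continuous $\mathbb R^d$-valued statistic of a law that depends continuously on the
announcement, the closure $K$ of the statistic's range is compact and the reaction is continuous.
So Heitzig's Proposition 14 is a case of the next statement. Its second alternative takes $K$
convex, as it must be for the closed convex subsets to have a greatest element.

\begin{proposition}\label{prop:scott}
Let $E$ consist of the closed subsets of a compact metric space $K$, or of the closed convex subsets
of a compact convex $K\subseteq\mathbb R^d$. If $f$ is continuous, then $F_E$ preserves joins of
increasing sequences, and $C^\bot_E=\cl{\bigcup_iF_E^{\,i}(\emptyset)}$.
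\end{proposition}

The original argument for convex sets intersects a sub-answer with the members of the chain and
asserts that the intersections converge to it. They need not: the intervals $[0,1-1/i]$ have join
$[0,1]$, yet all of them miss the sub-answer $\{1\}$. Lemma \ref{lem:cover} avoids the problem
because the centres of the balls may lie outside the sub-answer.

\section{Finite Approximation by Rounding}\label{sec:finite}

Now let $K=[0,1]^d$ with the Euclidean distance, fix an integer $k\ge1$, and put
\[
  Z_k=\{-k,\dots,k\}^d\setminus\{0\},\qquad
  \Gamma_k=\tfrac1k\mathbb Z\cap[-dk,dk],\qquad
  H_{z,c}=\{x\in K:\langle z,x\rangle\le c\}.
\]
The intersections of sets $H_{z,c}$ with $z\in Z_k$ and $c\in\Gamma_k$ form Heitzig's finite answer
lattice $\M_k$, the empty intersection being $K$. We abbreviate the subscript $\M_k$ to $k$. The
members are closed and convex, so $F_k(C)=\M_k(F_{\mathrm{cvx}}(C))$. The empty set is the member
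$H_{e_1,-1}$ and needs no approximating.

\begin{theorem}[Uniform approximation; sharpening Heitzig's Theorem 16]\label{thm:approx}
For every nonempty convex $C\subseteq[0,1]^d$,
\[
  d_H\bigl(C,\M_k(C)\bigr)\le\varepsilon_k:=\frac d{2k}+\frac1{k^2}\le\frac{3d}{2k}.
\]
\end{theorem}

The original bound is $3d/k$. Its proof scales the integer normals to unit length, shows that they
form a net of the sphere, controls the rescaled offsets, and applies a Lipschitz estimate for
support functions. These steps disappear if one leaves the normals as integers. A point at distance
$t$ from $C$ is separated from it with margin $kt$ by a normal of length $k$. Rounding that normal
costs at most $d/2$ of the margin, and a point of $\M_k(C)$ can have margin at most $1/k$.

\begin{theorem}[Finite computation; Heitzig's Theorem 17 and Proposition 19]\label{thm:finite}
Iterating $F_k$ from $\emptyset$ and from $\M_k(\{a\}\cup\SC)$ gives $C^\bot_k$ and $C^\star_k$,
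respectively, within $|Z_k|(|\Gamma_k|-1)+1$ steps, where $|Z_k|=(2k+1)^d-1$ and
$|\Gamma_k|=2dk^2+1$. We have $C^\bot_{\mathrm{cvx}}\subseteq C^\bot_k$ and
$C^\star_{\mathrm{cvx}}\subseteq C^\star_k$, and every fixed point $C$ of $F_k$ satisfies
$d_H(C,F_{\mathrm{cvx}}(C))\le\varepsilon_k$.
\end{theorem}

\section{Open Questions and Conclusion}

Two quantitative questions remain. Theorem \ref{thm:finite} makes the finite answer nearly
self-consistent, but under which assumptions on $f$ is it also close to $C^\bot_{\mathrm{cvx}}$?
And for which reactions can one step of the iteration, which ranges over all sub-answers, be
carried out efficiently?

The main theorem itself needs only an intersection and a finite cover. Its finite version adds one
rounded hyperplane and a count of constraints.

\appendix
\section{Technical Appendix}

The proofs follow the order of the main text, except that the two lemmas precede the theorem they
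serve.

\subsection{The Main Theorem}

\begin{proof}[Proof of Lemma \ref{lem:least}]
Let $\mathcal A$ be the family of absorbing members of $E$ containing $S$. It contains $K$. It also
contains $L:=\bigcap\mathcal A$, because $F(L)\subseteq F(C)\subseteq C$ for each
$C\in\mathcal A$. Hence $L':=F_E(L)\subseteq L$. Now $F(L')\subseteq F(L)\subseteq L'$ and
$S\subseteq F_E(S)\subseteq L'$, so $L'\in\mathcal A$ and thus $L'=L$. Any fixed point containing
$S$ belongs to $\mathcal A$, and so contains $L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Let $U=\bigcup_iA_i$ and $S\subseteq\cl U$. As $f(\emptyset)\in F(A_0)$, assume $S\ne\emptyset$.
Given $\varepsilon>0$, cover the compact set $\cl U$ by finitely many open $\varepsilon$-balls with
centres in $U$, and let $T$ be the set of centres of those that meet $S$. Then
$d_H(S,T)\le\varepsilon$. The finite set $T$ lies in some $A_i$, so $f(T)\in\bigcup_iF(A_i)$. By
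continuity, $f(T)\to f(S)$ as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The union $S$ of any family of fixed points satisfies $S\subseteq F_E(S)$ by isotonicity. So
Lemma \ref{lem:least} gives the family a least upper bound among the fixed points, and a partial
order with all joins is a complete lattice. The empty family gives $C^\bot_E$ and its description.

(b) The first claim is the definition. If $C=F_E(C)$, then $F(C)\subseteq C$; apply this to the
sub-answers $C$ and $\emptyset$.

(c) Here $F_E$ is constant with value $E(\{p\})$.

(d) The stages increase because $C_0\subseteq C_1$ and $F$ is isotone, and the size bound counts
the subsets of $C_i$. Put $C_\omega=\cl{\bigcup_iC_i}$. By induction every absorbing set contains
every $C_i$, so every closed absorbing set contains $C_\omega$. By Lemma \ref{lem:cover},
$F(C_\omega)\subseteq\cl{\bigcup_iC_{i+1}}=C_\omega$. So $C_\omega$ is the smallest closed
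absorbing set, which is $C^\bot_{\mathrm{cl}}$ by (a).
\end{proof}

\subsection{The Variants}

\begin{proof}[Proof of Theorem \ref{thm:interval}]
Since $g$ is nondecreasing, the orbit is monotone. It therefore has a limit $p^\star$, and
$g(p^\star)=p^\star$ by continuity. The smallest closed interval $J$ containing the orbit has
endpoints $a$ and $p^\star$. The monotone map $g$ sends both into $J$, so $g(J)\subseteq J$. With
\eqref{eq:c1} and $a\in J$, this makes $J$ absorbing. Conversely, an absorbing set contains $a$,
and contains $g(p)$ whenever it contains $p$, so it contains the orbit. Thus $J$ is the smallest
absorbing closed interval.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scott}]
In both lattices the join of an increasing sequence $(A_i)$ is $A_\omega=\cl{\bigcup_iA_i}$. The
join of the $F_E(A_i)$ is closed and contains every $F(A_i)$. By Lemma \ref{lem:cover} it contains
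$F(A_\omega)$, and as a member of $E$ it then contains $F_E(A_\omega)$. Isotonicity gives the
reverse inclusion. For $A_i=F_E^{\,i}(\emptyset)$ this says that $A_\omega$ is a fixed point. It is
the least one, since $A_i\subseteq C^\bot_E$ for all $i$ by induction.
\end{proof}

\begin{remark}
Parts of Heitzig's appendix allow only members of $E$ as sub-answers. This reading is covered by
replacing $f$ with $S\mapsto f(E(S))$, since for $C\in E$ the hulls of the subsets of $C$ are
exactly the members of $E$ inside $C$. Continuity is preserved, because taking closures or closed
convex hulls does not increase $d_H$. So is \eqref{eq:c1} in Theorem \ref{thm:interval}, because a
continuous monotone $g$ has the same infimum and supremum on $S$ as on $[\inf S,\sup S]$.
\end{remark}

\subsection{The Finite Lattice}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
As $C\subseteq\M_k(C)$, it suffices to consider $x\in\M_k(C)$ at distance $t>0$ from $C$. Let $q$ be
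the point of $\cl C$ nearest to $x$, and $v=(x-q)/t$. For $y\in C$ we have
$\langle v,y-q\rangle\le0$, since otherwise a short step from $q$ towards $y$ would come closer to
$x$. Hence $\langle v,x-y\rangle\ge t$.

Round each coordinate of $kv$ to a nearest integer, giving $z\in Z_k\cup\{0\}$. Then
\[
  kt-\frac d2\;\le\;\inf_{y\in C}\langle z,x-y\rangle\;\le\;\frac1k .
\]
The left inequality holds because the coordinates of $z-kv$ and of $x-y$ are at most $\frac12$ and
$1$ in absolute value. The right one is trivial if $z=0$. Otherwise round
$\sup_{y\in C}\langle z,y\rangle\in[-dk,dk]$ up to $c\in\Gamma_k$, which adds at most $1/k$; then
$H_{z,c}$ contains $C$ and hence $x$. Rearranging gives $t\le\varepsilon_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $S$ be $\emptyset$ or $\{a\}\cup\SC$. Since $S\subseteq F_k(S)$, the iterates of $\M_k(S)$
increase, and by isotonicity they stay inside every fixed point containing $S$. As $H_{z,dk}=K$,
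each member of $\M_k$ is the intersection of those $H_{z,c}$ with $c<dk$ that contain it. There are
$N=|Z_k|(|\Gamma_k|-1)$ pairs $(z,c)$ with $c<dk$, and each strict increase loses at least one of
them for good. So the iteration stops within $N+1$ steps, at the least fixed point containing $S$.

That set is closed, convex and absorbing, so by Lemma \ref{lem:least} it contains the least fixed
point of $F_{\mathrm{cvx}}$ containing $S$. Finally, a fixed point of $F_k$ satisfies
$C=\M_k(F_{\mathrm{cvx}}(C))$, and Theorem \ref{thm:approx} applies to the nonempty convex set
$F_{\mathrm{cvx}}(C)$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Aczel(1977)]{aczel1977}
Aczel, P. 1977. An introduction to inductive definitions. In Barwise, J., ed., {\em Handbook of
Mathematical Logic}, 739--782. North-Holland.

\bibitem[Cousot and Cousot(1979)]{cousot1979}
Cousot, P.; and Cousot, R. 1979. Systematic design of program analysis frameworks. In
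{\em Proceedings of POPL 1979}, 269--282.

\bibitem[De et~al.(2014)]{de2014}
De, A.; Diakonikolas, I.; Feldman, V.; and Servedio, R.~A. 2014. Nearly optimal solutions for the
Chow parameters problem and low-weight approximation of halfspaces. {\em Journal of the ACM},
61(2). arXiv:1206.0985.

\bibitem[Heitzig(2026)]{heitzig2026}
Heitzig, J. 2026. Unbiased canonical set-valued oracles via lattice theory. arXiv:2606.26418.

\bibitem[Michael(1951)]{michael1951}
Michael, E. 1951. Topologies on spaces of subsets. {\em Transactions of the American Mathematical
Society}, 71: 152--182.

\bibitem[Sankaranarayanan et~al.(2005)]{sankaranarayanan2005}
Sankaranarayanan, S.; Sipma, H.~B.; and Manna, Z. 2005. Scalable analysis of linear systems using
mathematical programming. In {\em Proceedings of VMCAI 2005}, 25--41.

\bibitem[Tarski(1955)]{tarski1955}
Tarski, A. 1955. A lattice-theoretical fixpoint theorem and its applications. {\em Pacific Journal
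of Mathematics}, 5(2): 285--309.

\end{thebibliography}

\end{document}
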